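# A Direct Proof of the Complexity of Static SHACL Validation under Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static validation asks whether an update keeps every valid RDF graph valid. Ahmetaj, Konstantinidis, Ortiz, Pareti and Šimkus classified this problem for non-recursive constraints. It is undecidable for plain SHACL. It is coNExpTime-complete for their extension SHACL⁺ without path composition, star, equality, disjointness and closedness. It is ExpTime-complete if, in addition, counting is existential and shape properties are singletons. We give a simpler proof of all three statements. One forward pass over the update produces a two-variable sentence of polynomial size whose finite models are the counterexamples. This removes the need for regression, for grounding, and for an intermediate description logic.

## 1 Introduction

SHACL is the W3C language for stating integrity constraints on RDF graphs. Since graphs change, it is useful to know in advance that an update cannot break the constraints, whatever valid graph it is applied to. This is the problem of *static validation under updates*.

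Consider a library in which every loan must have a borrower who is a member:
$$C=\{\mathsf s\leftrightarrow\exists\,\mathit{borrower}.\mathit{Member}\},\qquad T=\{(\mathit{Loan},\mathsf s)\}.$$
The update that removes a given person $z$ from $\mathit{Member}$ is unsafe. It becomes safe if it first tests that $z$ has no loans.

Ahmetaj et al. [1, Theorem 3] determined the complexity of this problem for updates with such parameters and tests. Their upper bounds, which build on [2], take several steps. The constraints are regressed through the update, the parameters are grounded, and the result is translated into a description logic. A second regression, with fresh names, avoids one exponential blow-up, and a second grounding argument avoids another. Conditional updates still leave an exponentially large Boolean combination of knowledge bases. This is handled by results of [2], which rest on two-variable logic with counting and on the guarded fragment. Undecidability is imported from SHACL satisfiability [3]. We know of no other proof of the theorem; the recent work [4] on static analysis of SHACL concerns satisfiability and implication.

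Our proof translates the update in the order in which it runs, and merges the two branches of each conditional as soon as they end. The ingredients are known. Naming subformulas goes back to Scott and Tseitin. Copies of predicates for successive states appear in [5], and for basic actions in the appendix of [1]. Merging branches is how Flanagan and Saxe [6] keep verification conditions small. Our observation is that together they replace the whole chain above. The proof has three parts:

∘ For both decidable fragments, a single polynomial-time translation reduces the complement of static validation to finite satisfiability.

∘ The ExpTime bound then follows by elementary type elimination. The coNExpTime bound follows from Pratt-Hartmann's theorem on two-variable logic [7], on which [1] also depends. The Appendix reproves the case we use, and can be skipped by readers who accept that theorem.

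∘ The lower bounds come directly from classical problems. One tiling shape gives both undecidability and coNExpTime-hardness.

No result of [1], [2] or [3] is used.

## 2 Graphs and Shapes

We recall the setting of [1].

**Syntax.** A *graph* $G$ is a finite set of atoms $B(a)$ and $p(a,b)$, where $B$ is a class name, $p$ is a property name, and $a,b$ are nodes. Its set of nodes is $V(G)$. The *shapes* and *paths* of SHACL⁺ are
$$\begin{aligned}
\phi&::=\top\mid \mathsf s\mid B\mid c\mid \phi\wedge\phi\mid\neg\phi\mid{\geq_n}E.\phi\mid E=p\mid \mathit{disj}(E,p)\mid \mathit{closed}(P),\\
E&::=p\mid p^-\mid(\phi,\phi)\mid E\cup E\mid E\setminus E\mid E\cdot E\mid E^*.
\end{aligned}$$
Here $\mathsf s$ is a shape name, $c$ is a node, and $n\ge1$ may be written in binary. We write $\exists E.\phi$ for ${\geq_1}E.\phi$, and use $\vee$ and $\forall$ as usual. A path $(\phi,\phi')$ is a *shape property*, and $(c,d)$ is a *singleton*.

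A *shapes graph* $(C,T)$ has a non-recursive set $C$ of constraints $\mathsf s\leftrightarrow\phi$, one per shape name, and a Boolean combination $T$ of *targets* $(\phi,\mathsf s)$. Shape names do not occur in shape properties or in the first component of a target. Boolean combinations of shapes graphs are also allowed. *Plain SHACL* has neither $\setminus$ nor shape properties, and $T$ is a set (a conjunction) of targets with first component $c$, $B$, $\exists p.\top$ or $\exists p^-.\top$.

**Semantics.** Over a finite domain $\Delta\supseteq V(G)$, shapes denote sets and paths denote binary relations. Class and property names denote their extensions in $G$, $\top$ denotes $\Delta$, $c$ denotes $\{c\}$, and a shape name denotes the same set as its defining shape. The Boolean and path operators have their usual meaning, and $(\phi,\phi')$ is the Cartesian product. The shape ${\geq_n}E.\phi$ holds at the nodes with at least $n$ $E$-successors in $\phi$. The last three shape constructs play no part in our proofs.

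A target $(\phi,\mathsf s)$ holds if every node in $\phi$ is in $\mathsf s$. The graph *validates* $(C,T)$ if $T$ is true.

## 3 Updates on Graphs

*Basic actions* $\beta$ and *actions* $\alpha$ are given by
$$\beta::=(Q\overset{\oplus}{\leftarrow}e)\mid(Q\overset{\ominus}{\leftarrow}e),\qquad
\alpha::=\emptyset\mid\beta\cdot\alpha\mid(\mathcal S'?\,\alpha[\alpha])\cdot\alpha .$$
Either $Q$ is a class name and $e$ a shape without shape names, or $Q$ is a property name and $e$ a path. A basic action adds the current value of $e$ to $Q$, or removes it. The conditional $\mathcal S'?\,\alpha_1[\alpha_2]$ runs $\alpha_1$ if the current graph validates $\mathcal S'$, and $\alpha_2$ otherwise. Sequences run from left to right.

An action may contain *variables* in place of nodes. A substitution $\sigma$ replaces them by nodes, and $up(G,\sigma(\alpha))$ is the result of running $\sigma(\alpha)$ on $G$.

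**Domains.** The domain $\Delta$ consists of $V(G)$ and the nodes named in the shapes graph and in $\sigma(\alpha)$. It stays fixed during the run, so a node that loses all its atoms becomes inactive, in the terminology of [1]. The definitions of [1] can also be read as dropping such a node from the domain. Remark 1 shows that our proof covers that reading too.

**Fragments.** The *counting fragment* excludes $E\cdot E$, $E^*$, $E=p$, $\mathit{disj}$ and $\mathit{closed}$, both in the shapes graph and in the action. The *existential fragment* further requires that $n=1$ throughout and that all shape properties are singletons.

## 4 Translating Updates Forwards

Fix a shapes graph $\mathcal S$ and an action $\alpha$ in the counting fragment. Let $\Sigma$ be the set of their class and property names. We treat these names as predicates, and we treat both the nodes and the variables of the input as first-order constants.

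A *state* $\pi$ assigns to each $Q\in\Sigma$ a predicate $Q^\pi$ of the same arity. The initial state $\pi_0$ is the identity. To *define* a predicate by a formula $\delta(\bar x)$ is to take a fresh symbol $P$ and record the axiom $\forall\bar x\,(P(\bar x)\leftrightarrow\delta(\bar x))$.

**Expressions.** To translate an expression at a state $\pi$, define a predicate $[e]$ for each subexpression $e$, from the bottom up. Each shape name is translated once, after its defining shape. This is possible because constraints are non-recursive.

| shape | defining formula | path | defining formula |
|---|---|---|---|
| $\top$ | $x=x$ | $p$ | $p^\pi(x,y)$ |
| $B$ | $B^\pi(x)$ | $p^-$ | $p^\pi(y,x)$ |
| node or variable $c$ | $x=c$ | $(\phi,\phi')$ | $[\phi](x)\wedge[\phi'](y)$ |
| $\mathsf s$, where $\mathsf s\leftrightarrow\phi$ | $[\phi](x)$ | $E\cup E'$ | $[E](x,y)\vee[E'](x,y)$ |
| $\neg\phi$ | $\neg[\phi](x)$ | $E\setminus E'$ | $[E](x,y)\wedge\neg[E'](x,y)$ |
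| $\phi\wedge\phi'$ | $[\phi](x)\wedge[\phi'](x)$ | | |
| ${\geq_n}E.\phi$ | $\exists^{\ge n}y\,([E](x,y)\wedge[\phi](y))$ | | |

**Shapes graphs.** For a target $(\phi,\mathsf s)$, let $\eta(x)$ be $[\phi](x)\to[\mathsf s](x)$. Take a fresh constant $w$ and record the axiom
$$\forall x\,(\eta(w)\to\eta(x)).$$
It says that $w$ violates the target if any element does. For a shapes graph $\mathcal S'$, let $\mathit{val}(\mathcal S',\pi)$ be its Boolean combination of targets, with each target replaced by its $\eta(w)$.

**Actions.** From a state $\pi$ and an action $\gamma$ we compute a state $\pi\gamma$. The empty action leaves $\pi$ unchanged, and a sequence is processed from left to right.

- For $Q\overset{\oplus}{\leftarrow}e$, translate $e$ at $\pi$ and assign to $Q$ a new predicate defined by $Q^\pi(\bar x)\vee[e](\bar x)$. For $Q\overset{\ominus}{\leftarrow}e$, use $Q^\pi(\bar x)\wedge\neg[e](\bar x)$.
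- For $\mathcal S'?\,\gamma_1[\gamma_2]$, compute $v=\mathit{val}(\mathcal S',\pi)$, $\pi_1=\pi\gamma_1$ and $\pi_2=\pi\gamma_2$. Assign to each $Q\in\Sigma$ a new predicate defined by
$$(v\wedge Q^{\pi_1}(\bar x))\vee(\neg v\wedge Q^{\pi_2}(\bar x)).$$

**Definition 1.** The sentence $\Phi_{\mathcal S,\alpha}$ is the conjunction of
$$\mathit{val}(\mathcal S,\pi_0)\wedge\neg \mathit{val}(\mathcal S,\pi_0\alpha),$$
all axioms recorded while computing this formula, and $c\ne d$ for all distinct nodes $c,d$ of the input.

The translation reads $\alpha$ once and $\mathcal S$ twice, and each conditional adds $|\Sigma|$ definitions. Hence it runs in polynomial time. Collecting the conjuncts without counting quantifiers gives $\Phi_{\mathcal S,\alpha}$ the form
$$\forall x\forall y\,\psi(x,y)\ \wedge\ \bigwedge_{j=1}^m\forall x\,\bigl(X_j(x)\leftrightarrow\exists^{\ge n_j}y\,(R_j(x,y)\wedge Y_j(y))\bigr),\tag{1}$$
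where $\psi$ is quantifier-free. We assume that the signature has a constant, adding a dummy one if necessary. An element of a structure is *named* if some constant denotes it.

## 5 Complexity of Static Validation

**Definition 2.** An action $\alpha$ is *$\mathcal S$-preserving* if $up(G,\sigma(\alpha))$ validates $\mathcal S$ for every substitution $\sigma$ and every graph $G$ that validates $\mathcal S$. *Static validation* is the problem of deciding this, given $\mathcal S$ and $\alpha$.

**Theorem 1.** *In the counting fragment, $\alpha$ is not $\mathcal S$-preserving if and only if $\Phi_{\mathcal S,\alpha}$ has a finite model.*

*Proof.* A pair $(G,\sigma)$ gives a structure on $\Delta$ that interprets $\Sigma$ as in $G$, each node by itself, and each variable according to $\sigma$. Atoms with names outside $\Sigma$ matter only through $\Delta$, since $\mathit{closed}$ is excluded. We may ignore the case $\Delta=\emptyset$, in which no action changes the graph. Conversely, every finite structure for these symbols that keeps the nodes distinct arises in this way, up to isomorphism: add atoms of a class outside $\Sigma$ so that all its elements occur in $G$.

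Such a structure has an expansion satisfying all recorded axioms, because each axiom can be met, in order, by choosing the value of its fresh symbol. Fix any such expansion. Say that a state $\pi$ *describes* a graph $H$ if $Q^\pi$ is the extension of $Q$ in $H$ for all $Q\in\Sigma$.

Suppose that $\pi$ describes $H$. The table restates the semantics, so each $[e]$ defined at $\pi$ is the value of $\sigma(e)$ in $H$. The axiom for a target makes $\eta(w)$ equivalent to $\forall x\,\eta(x)$. Thus $\mathit{val}(\mathcal S',\pi)$ holds exactly when $H$ validates $\sigma(\mathcal S')$.

By induction on $\gamma$, it follows that $\pi\gamma$ describes $up(H,\sigma(\gamma))$. For a basic action, the defining formula states its effect. For a conditional, $\pi_1$ and $\pi_2$ describe the results of the two branches, and $v$ selects the one that is run. For a sequence, apply the hypothesis to its parts in turn.

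Since $\pi_0$ describes $G$, the expansion satisfies $\Phi_{\mathcal S,\alpha}$ exactly when $G$ validates $\mathcal S$ and $up(G,\sigma(\alpha))$ does not. ∎

*Example 1.* Take the library constraint and the action $\mathit{Member}\overset{\ominus}{\leftarrow}z$. After simplification, the sentence says that every loan has a borrower in $\mathit{Member}$, that $\mathit{Member}'=\mathit{Member}\setminus\{z\}$, and that $w$ is a loan with no borrower in $\mathit{Member}'$. A model consists of one loan whose only borrower is the member $z$.

*Remark 1 (shrinking domains).* Suppose that $\top$ and $\neg$ refer only to the nodes that occur in the current graph or are named in $\mathcal S$ or $\sigma(\alpha)$. Add to $\Sigma$ a fresh class name $U$ for the nodes that occur in atoms outside $\Sigma$. No action changes these atoms, and any extension of $U$ can be realized. At each state, the current domain is then the predicate $\mathit{Dom}$ that the table assigns to
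$$U\vee\bigvee_c c\vee\bigvee_{B\in\Sigma}B\vee\bigvee_{p\in\Sigma}\exists(p\cup p^-).\top,$$
where $c$ ranges over the nodes and variables of the input. In the expressions of the input, translate $\top$ by $\mathit{Dom}(x)$ and $\neg\phi$ by $\mathit{Dom}(x)\wedge\neg[\phi](x)$. Theorem 1 follows as before, without padding $G$. The proof below also applies unchanged: the modified definitions are unary and quantifier-free, and the lower bounds use no deletions.

We can now prove the theorem of Ahmetaj et al.

**Theorem 2** ([1, Theorem 3]). *For non-recursive constraints, static validation is*

1. *undecidable, even if the shapes graph and the action use only plain SHACL;*
2. *coNExpTime-complete for the counting fragment;*
3. *ExpTime-complete for the existential fragment.*

*Proof.* We start with the upper bounds. By Theorem 1, it suffices to decide whether (1) has a finite model.

**Membership in coNExpTime.** Finite satisfiability is in NExpTime for two-variable sentences with equality, unary and binary predicates, and counting quantifiers written in binary [7, Theorem 1]. So we only have to remove the constants from (1). For each constant $c$, add a predicate $P_c$ and the conjunct $\exists^{=1}x\,P_c(x)$. Replace $x=c$ by $P_c(x)$, each atom $Y(c)$ by $\exists x\,(P_c(x)\wedge Y(x))$, and $c=d$ by $\exists x\,(P_c(x)\wedge P_d(x))$. Constants occur nowhere else.

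**Membership in ExpTime.** We use type elimination [8] and the three-layer construction of [9]. Since all $n_j$ equal $1$, sentence (1) is equivalent to $\forall x\forall y\,\psi'\wedge\bigwedge_j\forall x\exists y\,\theta_j$, where
$$\psi'=\psi\wedge\bigwedge_j\bigl(R_j(x,y)\wedge Y_j(y)\to X_j(x)\bigr),\qquad
\theta_j=X_j(x)\to R_j(x,y)\wedge Y_j(y).$$
The restriction to singletons gives the following property.

> (†) If $a\neq b$ are unnamed, no binary atom holds between them in either direction, and $\psi'(a,a)$ holds, then $\psi'(a,b)$ holds.

Indeed, the conjuncts without $y$ follow from $\psi'(a,a)$, and the added implications have false premises. The remaining conjuncts define binary predicates, and both of their sides are false at $(a,b)$. For a singleton $(c,d)$ this is because $[c](a)$ is false.

The algorithm tries every structure $K\models\forall x\forall y\,\psi'$ whose elements are all named. A *type* is an extension of $K$ by one element $u$, and a *link* is an extension by two elements $u,u'$. Both must satisfy $\forall x\forall y\,\psi'$. A link leads from the type of $u$ to the type of $u'$.

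Start with the set $\mathcal T$ of all types. Repeatedly delete a type $t$ if, for some $j$,

- no element $b$ of $t$ satisfies $\theta_j(u,b)$, and
- no link from $t$ to a type in $\mathcal T$ satisfies $\theta_j(u,u')$.

When this stops, accept if for every $a\in K$ and every $j$, some $b$ in $K$ or in a remaining type satisfies $\theta_j(a,b)$. All structures considered have polynomial size, so the algorithm runs in exponential time.

If (1) has a model, let $K$ be its named part. The types realized in the model are never deleted, so the algorithm accepts.

Conversely, suppose that it accepts with $K$ and $\mathcal T$. Take the domain
$$K\cup(\mathcal T\times\{1,\dots,m\}\times\mathbb Z_3),$$
and give each element $(t,i,r)$ the type $t$ over $K$. If $t$ contains no witness for $\theta_j$, then some link from $t$ to a type $t'\in\mathcal T$ provides one. Copy that link onto the pair $(t,i,r)$, $(t',j,r+1)$. No pair receives two links, since the last coordinates determine which element is the source, and the other element determines $j$. Put no binary atoms between the remaining pairs of distinct unnamed elements.

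Every element, including those of $K$, now has all its witnesses. The formula $\psi'$ holds within $K$, the types and the links by definition, and on all other pairs by (†). So this is a finite model of (1).

**Lower bounds.** As in [1], we use an action that always destroys validity. Let $\phi$ be a shape and $W$ a class name or $\top$. With a fresh class name $B$ and a node $o$, put
$$\mathcal S_{W,\phi}=\bigl(\{\mathsf s\leftrightarrow\phi\wedge\neg B\},\ \{(o,\mathsf s),(W,\mathsf s)\}\bigr).$$
After the action $B\overset{\oplus}{\leftarrow}o$, the first target fails. Hence this action is not $\mathcal S_{W,\phi}$-preserving exactly when some graph validates $\mathcal S_{W,\phi}$. The validating graphs that we build below have no $B$-atoms.

A *domino system* is a finite set $D$ of tiles with relations $H_1,H_2\subseteq D^2$. A *tiling* of $\mathbb N^2$ or of a torus $\mathbb Z_k\times\mathbb Z_l$ assigns a tile to each position, so that horizontal steps respect $H_1$ and vertical steps respect $H_2$. We use three classical facts.

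- **(a)** No decidable set contains all domino systems that tile some torus and none that fail to tile $\mathbb N^2$ ([10]; [11, Theorem 3.1.7]).
- **(b)** For some domino system it is NExpTime-hard to decide, given tiles $t_0,\dots,t_{n-1}$, whether $(\mathbb Z_{2^{n+1}})^2$ has a tiling with $t_i$ at $(i,0)$ for all $i<n$ ([11, Theorem 6.1.2]; [12, Section 3]).
- **(c)** For $\phi$ built from $\top$, class names, $\neg$, $\wedge$ and $\exists p$, it is ExpTime-hard to decide whether $\phi$ holds at every element of some nonempty finite structure. This is consistency of $\mathcal{ALC}$ TBoxes, which have the finite model property [13, 14].

**ExpTime-hardness.** Take $\mathcal S_{\top,\phi}$ with $\phi$ as in (c). A validating graph gives a structure as in (c). Conversely, such a structure becomes a validating graph if we call one element $o$ and put all elements into a fresh class.

For the other two bounds, treat tiles as class names and put
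$$\mathit{tile}(E_1,E_2)=\bigvee_{t\in D}\Bigl(t\wedge\bigwedge_{t'\ne t}\neg t'\wedge\bigwedge_{k=1,2}\bigl(\exists E_k.\top\wedge\forall E_k.\bigvee_{(t,t')\in H_k}t'\bigr)\Bigr).$$
A node satisfying this shape has exactly one tile and has successors in both directions, all with matching tiles.

**Undecidability.** We close grid cells by counting, as in [15, 3]. With a fresh class name $A$, take the plain SHACL shapes graph $\mathcal S_{A,\phi}$, where
$$\phi=\mathit{tile}(p,q)\wedge\forall(p\cup q).A\wedge\neg{\geq_2}(p\cdot q\cup q\cdot p).\top .$$
A tiled torus validates it: let $p$ and $q$ be the unit steps, put all positions into $A$, and call one of them $o$.

Conversely, take a validating graph. For each node $a$ that equals $o$ or lies in $A$, choose a $p$-successor $f(a)$ and a $q$-successor $g(a)$. Both lie in $A$, and the last conjunct gives $f(g(a))=g(f(a))$. Assigning to $(i,j)$ the tile of $f^ig^j(o)$ therefore tiles $\mathbb N^2$. A decision procedure for static validation would thus contradict (a).

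**coNExpTime-hardness.** We use binary coordinates, as is customary for two-variable and Boolean modal logics [11, 16]. Given an instance of (b), let class names $Z_1,\dots,Z_{2n+2}$ hold the bits of the two coordinates of a node.

Let $\xi_{k,h}$ state that bit $h$ is set after coordinate $k$ is incremented modulo $2^{n+1}$. For a bit of the other coordinate, this is $Z_h$. For a bit of coordinate $k$, it is the exclusive or of $Z_h$ with the conjunction of that coordinate's lower bits. The path
$$E_k=(\top,\top)\setminus\bigcup_h\bigl((\xi_{k,h},\neg Z_h)\cup(\neg\xi_{k,h},Z_h)\bigr)$$
relates a node to exactly the nodes at the next position in direction $k$. Let $\mathit{pos}_i$ be the conjunction of literals describing $(i,0)$. Take $\mathcal S_{\top,\phi}$, of polynomial size, where
$$\phi=\mathit{tile}(E_1,E_2)\wedge\bigwedge_{i<n}(\neg \mathit{pos}_i\vee t_i).$$

A tiling as in (b) gives a validating graph with one node per position. Conversely, in a validating graph every position is occupied, because $o$ exists and every node has successors in both directions. Choose any node at each position. Nodes chosen at consecutive positions are related by the corresponding $E_k$, so their tiles form the required tiling. ∎

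## 6 Conclusion and Future Work

Both decidable cases of static validation follow from one polynomial-size sentence, obtained by translating the update forwards and merging branches. Our coNExpTime lower bound uses shape properties and only $n=1$, whereas that of [1] uses counting and no shape properties. In particular, the restriction to singletons cannot be dropped from the third statement unless ExpTime = NExpTime. It would be interesting to see how the translation performs with theorem provers on updates with many conditionals.

## Appendix

This appendix can replace the citation of [7] in Section 5. The method is Pratt-Hartmann's [7, 17] (see also [18]), with the sparsity argument of Eisenbrand and Shmonin [19]. We assume one fact: a system of integer linear equations and inequalities that is solvable over $\mathbb N$ has a solution of bit length polynomial in the size of the system [20].

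**Proposition 1.** *Finite satisfiability of sentences of the form (1) is in NExpTime.*

*Proof.* Write $\rho_j$ for $R_j(x,y)\wedge Y_j(y)$. Take fresh predicates $F_j$, and add to $\psi$ the conjuncts $F_j(x,y)\to\rho_j$ and $\rho_j\wedge\neg X_j(x)\to F_j(x,y)$. Without affecting finite satisfiability, we may replace the counting axioms by:

> (∗) Each element $a$ has exactly $n_j$ $F_j$-successors if $X_j(a)$ holds, and fewer otherwise.

Say that $a$ *points to* $b\neq a$ if some $F_j(a,b)$ holds. Each element points to at most $M=2+\sum_jn_j$ others. A pair is *mutual* if each element points to the other, and *silent* if neither does.

**From a model to a certificate.** In a finite model, the mutual pairs form a graph of degree at most $M$. Colour it greedily with $M^2+1$ colours so that elements at distance one or two differ. The *sort* of an unnamed element is its colour together with its atomic type over the named elements. Let $K$ consist of the named elements and those whose sort has fewer than $3M$ members. Then $K$ has at most exponential size. Call the other elements and their sorts *ordinary*.

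The *kind* of an ordered pair of distinct ordinary elements consists of their sorts and the binary atoms between them. It determines the truth of $\psi$ on the pair, in both orders. For any two ordinary sorts, equal or not, choose the kind of a silent pair. One exists: if the sorts have sizes $k\ge l\ge3M$, there are at least $k(l-1)>2Mk$ pairs, and at most $M(k+l)$ are not silent.

The *profile* $P$ of an ordinary element $a$ records its sort and its atomic type over $K$. For each kind $\kappa$ whose first element points to the second, it also records the number $P(\kappa)$ of pairs $(a,b)$ of that kind. A profile has exponential size. The following local conditions hold.

- The profiles, the kinds they use and the chosen silent kinds involve only ordinary sorts, and agree with those sorts and with $K$. Each kind used by a profile starts at that profile's sort.
- The formula $\psi$ holds throughout $K$ and in all these profiles and kinds.
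- Each profile meets (∗), has at most one mutual partner of each sort, and has none of its own sort.

The numbers $z_P$ of elements with profile $P$ satisfy these linear conditions.

1. $\sum_PP(\kappa)z_P=\sum_PP(\kappa^-)z_P$ for each mutual kind $\kappa$ and its reverse $\kappa^-$.
2. For each ordinary sort, the $z_P$ of that sort sum to at least $3M$.
3. Each $a\in K$ meets (∗), where its $F_j$-successors outside $K$ are counted by summing the relevant $z_P$.

This system has exponentially many rows, say $d$, and coefficients in $\{-1,0,1\}$. Take a solution over $\mathbb N$ whose support has the least size $s$. Suppose that $2^s>(2s+1)^d$. Then two subsets of the support have the same column sum, and removing their intersection gives disjoint such sets $I\neq\emptyset$ and $J$. Subtracting $\min_{P\in I}z_P$ on $I$ and adding it on $J$ gives a solution of smaller support, a contradiction. Hence $s$ is polynomial in $d$.

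Keep only these $s$ profiles. By [20], the $z_P$ can be taken of exponential bit length. The algorithm guesses $K$, the ordinary sorts, the silent kinds, the profiles and the $z_P$. It checks the local and linear conditions in exponential time.

**From a certificate to a model.** Attach to $K$ exactly $z_P$ elements of each profile $P$, and connect them in three stages.

First, for each pair $\{\kappa,\kappa^-\}$ of mutual kinds in use, condition 1 lets us match the elements requiring $\kappa$ with those requiring $\kappa^-$. The last local condition ensures that no element is matched with itself and no pair is used twice.

Second, by condition 2, split each sort into three parts of size at least $M$, indexed by $\mathbb Z_3$. For its remaining kinds, an element in part $r$ chooses distinct partners in part $r+1$ of the required sorts, avoiding its mutual partners. There is enough room, since it points to at most $M$ elements in all. No two elements choose each other, since $r+2\neq r$.

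Third, give every remaining pair the silent kind chosen for its sorts.

Now $\psi$ holds on all pairs. The ordinary elements meet (∗) because they realize their profiles, and the elements of $K$ meet it by condition 3. So the structure is a finite model. ∎
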